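# The Price of Warehouse Capacity in Reallocation Problems with Uniform Product Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reallocation problem of Ishii, Kawahara, Makino and Ono, products travel in parallel between warehouses that have limited storage, carry-out and carry-in capacities. We ask how much time the storage limits cost when the products have uniform size but different transit times.

If the carry-in (or carry-out) capacities are unbounded, storage limits cost nothing, and an optimal schedule can be found in polynomial time. For general capacities and every fixed ε > 0, we compute a feasible schedule within a factor 1+ε and an additive constant of the optimum *for unlimited storage*, provided that the transit time of each product multiplied by the smaller carry capacity on its route exceeds a constant depending on ε. No capacity is augmented, and every warehouse may be full. Without the proviso we obtain a 6-approximation, and asymptotically optimal schedules when the transit times are small relative to the optimum.

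For uniform size and unlimited storage, our result replaces the known ratio 4 by an asymptotic approximation scheme. It also gives a PTAS for the two-machine flow shop with unit operations and exact delays.

## 1 Introduction

**Problem setting**: Each product $p$ must be moved from a warehouse $s(p)$ to a warehouse $t(p)$, and the trip takes exactly $\tau(p)$ steps. In one step, a warehouse $w$ can send $d^+(w)$ products and receive $d^-(w)$ products. It can never hold more than $c(w)$. The goal is to finish as early as possible. This is the reallocation problem of Ishii et al. [8] with uniform product size, which we assume throughout.

Let $\mathsf{opt}$ be the minimum completion time, and let $\mathsf{opt}_\infty$ be its value when $c\equiv\infty$. For uniform transit times, Ishii et al. give a formula for $\mathsf{opt}$ in which $c$ does not appear. We ask whether this is an accident of uniformity:

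*When transit times differ, are full warehouses slower to rearrange than infinitely large ones?*

For example, take three warehouses with $c\equiv2$ and $d^\pm\equiv1$, and one product $p_{ij}$ from $W_i$ to $W_j$ for all $i\ne j$. Let $\tau(p_{12})=\tau(p_{13})=2$, and let the other transit times be 1. Sending $p_{12},p_{21},p_{32}$ at time 0 and the rest at time 1 shows that $\mathsf{opt}=\mathsf{opt}_\infty=3$. If we postpone $p_{21}$ to time 2, the schedule stays optimal for unlimited storage, but $W_2$ overflows. The method of [8] prevents overflow by sending whole cycles of products at once. Here no such schedule finishes by time 3.

**Applications and related work**: Besides the formula above, Ishii et al. prove the following for uniform size.

- The problem is strongly NP-hard.
- It is 2-approximable if $d^-\equiv\infty$ or $d^+\equiv\infty$.
- It is 4-approximable if $c\equiv\infty$.

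When all three capacities are finite, their algorithm doubles every warehouse and enlarges the carry capacities. They also show that, for non-uniform sizes, storage limits can make an instance infeasible even if $d^-\equiv\infty$. This is why we restrict the question to uniform size.

Storage limits also arise in data migration [7], where all transfers take the same time. Different travel times, without storage, arise in optical networks and lead to edge coloring with delays. Alon and Asodi [2] solved that periodic problem asymptotically for simple bipartite graphs. The case of two warehouses contains the two-machine flow shop with unit operations and exact delays. It is strongly NP-hard [13], and the best ratio we know of is 3/2 [1].

**Our contribution**: Let $\tau_{\max}$ be the longest transit time. Let $\rho$ be the largest number of steps that one warehouse needs to send, or to receive, all its products. Both are lower bounds on $\mathsf{opt}_\infty$. Our main theorem assumes that

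$$\tau(p)\cdot\min\{d^+(s(p)),\,d^-(t(p))\}\ \ge\ K\qquad\text{for every product }p, \tag{$*$}$$

where $K$ depends only on the accuracy $\varepsilon$. In words, every route can have $K$ products on the road at once. Table 1 lists the results.

*Table 1: Polynomial-time guarantees for uniform size without capacity augmentation. Here $\varepsilon>0$ is fixed.*

| assumption | Ishii et al. [8] | this paper |
|---|---|---|
| $d^-\equiv\infty$ or $d^+\equiv\infty$ | $2\,\mathsf{opt}$ | $\mathsf{opt}=\mathsf{opt}_\infty$ [Th. 3.1] |
| $(*)$ | none | $(1+\varepsilon)\mathsf{opt}_\infty+O_\varepsilon(1)$ [Th. 4.1(i)] |
| none | none | $(1+\varepsilon)\rho+O_\varepsilon(\tau_{\max})$ [Th. 4.1(ii)] |
| none | none | $6\,\mathsf{opt}_\infty$ [Th. 4.1(iii)] |
| $c\equiv\infty$ | $4\,\mathsf{opt}$ | $(1+\varepsilon)\mathsf{opt}+O_\varepsilon(1)$ [Cor. 4.2] |

The constants are very large, but they do not depend on the numbers of products and warehouses. We do not know whether $(*)$ can be dropped. In the remaining case, short trips with small carry capacities coexist with trips comparable to the whole schedule, and we prove only the factor 6.

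The main idea is to ignore storage and take the fractional schedule of maximum entropy. In this schedule every warehouse sends at a non-increasing rate and receives at a non-decreasing rate, so none overflows. Moreover, each sender is either far ahead of a steady pace in total, or at least on pace with every single product. Both properties survive rounding.

Section 2 gives definitions and a splitting lemma. Section 3 treats unbounded carry-in capacity. Section 4 proves the approximation results, using a rounding lemma that is proved in Section 5.

## 2 Preliminaries

Let $P$ be the set of products and $m=|P|$. Let $P^+(w)$ and $P^-(w)$ be the products with source $w$ and sink $w$, respectively. As in [8], sizes are 1, capacities are integers, $d^\pm\ge1$, and $c(w)\ge\max\{|P^+(w)|,|P^-(w)|\}$. Transit times are positive integers. Capacities above $m$ never bind, so all capacities may be taken polynomially bounded. We write $[a,b]$ for an interval of integers.

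Each warehouse has two *gates*: an *exit* of capacity $d^+(w)$ and an *entrance* of capacity $d^-(w)$. A gate $g$ has capacity $d_g$ and is used by a set $P_g$ of products. Thus $\rho=\max_g\lceil |P_g|/d_g\rceil$.

Put $\delta(p)=\tau(p)-1$. Under a schedule $\varphi:P\to\mathbb Z_+$, product $p$ passes its exit in *round* $\varphi(p)$ and its entrance in round $\varphi(p)+\delta(p)$. The *carry constraints* allow $d_g$ products through $g$ in each round. The completion time is $\max_p(\varphi(p)+\tau(p))$.

Call a pair of maps $\varphi,\psi:P\to\mathbb Z$ *safe* if, for all $w$ and $r$,

$$|\{p\in P^-(w):\psi(p)\le r\}|-|\{p\in P^+(w):\varphi(p)\le r\}|\ \le\ v(w):=c(w)-|P^+(w)|. \tag{1}$$

The warehouse capacity constraint of [8] says exactly that $(\varphi,\varphi+\delta)$ is safe. The pair $(0,0)$ is safe. Safety is preserved by decreasing $\varphi$, by increasing $\psi$, and by applying one increasing function to both.

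By [8, Theorem 3.1], applied with all transit times equal to 1, we can compute a *nominal schedule* $\nu:P\to[0,\rho-1]$. The pair $(\nu,\nu)$ is safe, and $\nu$ takes each value at most $d_g$ times on $P_g$.

Our first lemma applies the integer decomposition property of flows [3] to the movement of vacant places. Suppose that each product has a *type*. Given $(\varphi,\psi)$, a *group* consists of all products with a given exit, value of $\varphi$ and type, or of all products with a given entrance, value of $\psi$ and type. An interval $[i2^j,(i+1)2^j-1]$ is *dyadic*.

**Lemma 2.1.** *Let $(\varphi,\psi)$ be safe and let $N$ be a power of two. In time polynomial in $m$ and $N$, we can find a coloring $\chi:P\to[0,N-1]$ such that:*

*(a) for all integers $z_0,\dots,z_{N-1}$, the pair $(\varphi+z_\chi,\psi+z_\chi)$ is safe;*

*(b) for each group $G$ and dyadic interval $J\subseteq[0,N-1]$, the number of products of $G$ with color in $J$ differs from $|G||J|/N$ by less than 1.*

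*Proof.* Let $r_1<\dots<r_h$ be the values of $\varphi$ and $\psi$. Take a node $o$ and, for each warehouse $w$, a cycle $o\to(w,r_1)\to\dots\to(w,r_h)\to o$. Put flow $v(w)$ on its first arc. On the arc leaving $(w,r)$, put the slack of (1).

Add a node for each group $G$. An exit group sends $|G|$ units to its node $(w,r)$, and an entrance group receives $|G|$ units from its node $(w,r)$. Each product gives an arc of flow 1 from its entrance group to its exit group. The result is a nonnegative integral circulation $f$.

By flow integrality, $f$ is the sum of two integral circulations between $\lfloor f/2\rfloor$ and $\lceil f/2\rceil$. Halve recursively to get $f_0,\dots,f_{N-1}$, and color each product by the part that uses its arc. On any arc, a halving turns a deviation $e$ from the proportional share into at most $e/2+1/2$. This gives (b).

Since $f_k\ge0$, the products of color $k$ satisfy (1) with $v(w)$ replaced by the value of $f_k$ on the first arc of $w$. This remains true after shifting them by $z_k$. Summing over $k$ gives (a). ∎

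## 3 Case of $d^-\equiv\infty$

**Theorem 3.1.** *If the product size is uniform and $d^-\equiv\infty$ (or $d^+\equiv\infty$), then $\mathsf{opt}=\mathsf{opt}_\infty$, and an optimal schedule can be found in polynomial time.*

*Proof.* Reversing time and exchanging sources with sinks turns one case into the other, so let $d^-\equiv\infty$. Release each product $p$ in round $\max\{0,\nu(p)-\delta(p)\}$. In each round, every warehouse sends as many released products as it can, longest transit time first.

We first check safety. No product $p$ arrives before round $\nu(p)$. It therefore suffices to show that, by any round $r$, each warehouse has sent at least as many products as under $\nu$. Let $r'\le r$ be the last round in which its exit was not saturated, or $-1$ if there is none. All products with $\nu(p)\le r'$ were released by round $r'$, and hence sent by then. In the remaining rounds the exit is saturated. This proves safety.

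Let $T=\mathsf{opt}_\infty$. Suppose that $p$, whose exit has capacity $d$, has not left by round $b=T-\tau(p)$. Since $\nu(p)\le\rho-1\le T-1$, it was released by round $b$. Call a product $q$ at this exit *urgent* if $\tau(q)\ge T-b$. Let $a\le b$ be least such that $d$ urgent products leave in every round of $[a,b]$. Together with $p$, these form $d(b-a+1)+1$ urgent products. By the minimality of $a$, none was released before round $a$.

If $a=0$, this contradicts the definition of $T$, because any schedule finishing by time $T$ sends all urgent products by round $b$. If $a\ge1$, each of these products satisfies

$$a+T-b-1\ \le\ a+\delta(q)\ \le\ \nu(q)\ \le\ T-1 .$$

This leaves $b-a+1$ values for $\nu(q)$, each taken at most $d$ times, again a contradiction. ∎

## 4 Approximation Algorithms for General Capacities

**Theorem 4.1.** *For every fixed $\varepsilon\in(0,1/2]$ there is a constant $K$ such that, for uniform product size, we can compute in polynomial time a feasible schedule with completion time at most*

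*(i) $(1+\varepsilon)\mathsf{opt}_\infty+K$, if $(*)$ holds;*

*(ii) $(1+\varepsilon)\rho+O_\varepsilon(\tau_{\max})$, for every instance;*

*(iii) $4\rho+\min\{2\rho,\tau_{\max}\}+\tau_{\max}\le6\,\mathsf{opt}_\infty$, for every instance.*

Part (i) also applies to an arbitrary instance once each carry capacity below $K$ is raised to $K$. The warehouses need no augmentation.

**Corollary 4.2.** *For uniform product size, $c\equiv\infty$ and fixed $\varepsilon>0$, a feasible schedule with completion time at most $(1+\varepsilon)\mathsf{opt}+O_\varepsilon(1)$ can be computed in polynomial time. The two-machine flow shop with unit operations and exact delays has a PTAS.*

*Proof.* Adding $K$ to all transit times enforces $(*)$, leaves the carry constraints unchanged, and raises every completion time by $K$. Now apply (i).

The flow shop is the case of one source and one sink with $d^\pm\equiv1$, and its makespan is the completion time plus 1 [8, Section 6.2]. There $\mathsf{opt}\ge\max\{m,\tau_{\max}\}$. So either the additive constant is at most $\varepsilon\,\mathsf{opt}$, or the instance has bounded size and can be solved by enumeration. ∎

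### 4.1 A greedy algorithm

We first prove (iii). Divide each $P_g$ into $d_g$ *lanes*, so that $\nu$ is injective on each lane. Process the products by non-decreasing $\delta$, and choose

$$\varphi(p)\in[4\nu(p)-\min\{\delta(p),2\rho\},\ 4\nu(p)]$$

so that $p$ collides with no earlier product in its two lanes.

Such a choice exists. If $\delta(p)>2\rho$, there are $2\rho+1$ choices, and the lanes contain fewer than $2\rho$ other products. Otherwise, an earlier product $q$ can collide with $p$ only if $4|\nu(q)-\nu(p)|\le\delta(p)$. Each lane has at most $2\lfloor\delta(p)/4\rfloor$ such products, so at most $\delta(p)$ of the $\delta(p)+1$ choices are excluded.

Since $\varphi\le4\nu\le\varphi+\delta$, the schedule is safe. Shifting it by $\min\{2\rho,\tau_{\max}\}$ makes it nonnegative and proves (iii).

### 4.2 A fractional schedule of maximum entropy

To prove (i), we give each product an interval $I(p)$ of departure rounds, its *window*, such that every choice from the windows is safe. The *load* of a gate in a round is the expected number of products passing it when each product departs uniformly at random in its window. The following lemma, proved in Section 5, then handles the carry constraints.

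**Lemma 4.3.** *For every $\beta>0$ there is $\gamma>0$ with the following property. Suppose that all loads of each gate $g$ are at most $(1-\beta)d_g$, and that $|I(p)|\,d_g\ge1/\gamma$ whenever $p\in P_g$. Then we can choose $\varphi(p)\in I(p)$ satisfying the carry constraints, in time polynomial in $m$ and the window lengths.*

If $\tau_{\max}\ge6m/\varepsilon$, then (i) follows from (iii). So we may assume that $\mathsf{opt}_\infty$ is polynomially bounded.

Fix a power of two $M\ge32/\varepsilon$, and let $\gamma$ be given by Lemma 4.3 for $\beta=1/M$. We then choose a power of two $K_1\ge1/\gamma$, a constant $T_0$, and finally $K$, each sufficiently large in terms of the earlier constants. Put $T=\max\{\mathsf{opt}_\infty,T_0\}$. The algorithm tries all candidates for $T$ and keeps the least one for which it obtains the conclusion of Lemma 4.5 below, which is easy to check.

Let $S$ be the power of two with $T/(2M^2)<S\le T/M^2$. We may assume $S\ge\max\{M,K_1\}$. Put

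$$u=S/M,\qquad S'=S-8u,\qquad B=\lceil T/S'\rceil\le3M^2,\qquad C_g=d_g(S'+u).$$

Call $p$ *slow* if $\delta(p)\ge K_1$, and *fast* otherwise. Let $\kappa(p)=\lfloor(\delta(p)-K_1)/S\rfloor$ for slow products, and $\kappa(p)=0$ for fast ones.

We first schedule in *blocks* $0,\dots,B-1$. A product that departs in block $i$ arrives in block $i+\kappa(p)$. A fractional schedule gives each $p$ a probability distribution $x_p$ on $[0,B-1-\kappa(p)]$. Its block loads are $\ell_g(i)=\sum_{p\in P_g}x_p(i)$ at an exit, and $\ell_g(j)=\sum_{p\in P_g}x_p(j-\kappa(p))$ at an entrance.

Cut an optimal schedule for unlimited storage into pieces of $S'$ rounds. Product $p$ departs in some piece $i_p$ and arrives in some piece $j_p$, where

$$i_p+\kappa(p)\le j_p\le B-1,\quad\text{and at most } d_gS' \text{ products pass } g \text{ in each piece.} \tag{2}$$

In particular, $|P_g|\le Bd_gS'$.

**Lemma 4.4.** *There are fractional schedules with $\ell_g\le C_g$ for all $g$. The one of maximum total entropy satisfies:*

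*(a) At an exit $g$, the load $\ell_g$ is non-increasing. If $\ell_g(0)<C_g$, then $x_p$ is non-increasing for every $p\in P_g$.*

*(b) At an entrance $g$, the load $\ell_g$ is non-decreasing. If $\ell_g(B-1)<C_g$, then $x_p$ is non-decreasing on its domain for every $p\in P_g$.*

*Proof.* Consider the cone of prices $\pi_g:[0,B-1]\to\mathbb R_+$ that are non-increasing at exits and non-decreasing at entrances. For a product $p$ with exit $g$ and entrance $h$, put

$$Z_p=\sum_{i=0}^{B-1-\kappa(p)}e^{-\pi_g(i)-\pi_h(i+\kappa(p))},\qquad\text{and let}\qquad \Psi=\sum_p\ln Z_p+\sum_{g,i}C_g\pi_g(i).$$

By monotonicity, $\ln Z_p\ge-\pi_g(i_p)-\pi_h(j_p)$. Hence (2) gives $\Psi\ge\sum_{g,i}d_gu\,\pi_g(i)$, so $\Psi$ has a minimizer $\pi^*$ in the cone. Let $x_p(i)$ be the $i$th term of $Z_p^*$ divided by $Z_p^*$.

We have $\ln Z\le\ln Z^*+Z/Z^*-1$, with equality at $Z^*$. Therefore $\pi^*$ also minimizes $\sum_pZ_p/Z_p^*+\sum_{g,i}C_g\pi_g(i)$ over the cone. Fix all prices except those of one exit $g$. Up to a constant, this function becomes

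$$\sum_i\bigl(A(i)e^{-\pi_g(i)}+C_g\pi_g(i)\bigr).$$

Here $A\ge0$ is non-increasing, because entrance prices are non-decreasing and the domain of each $x_p$ is an initial interval.

Over all nonnegative $\pi_g$, the unique minimizer is $\pi_g(i)=\ln\max\{1,A(i)/C_g\}$. It is non-increasing, so it equals $\pi_g^*$. Thus $\ell_g=\min\{A,C_g\}$, which is non-increasing and at most $C_g$. If $\ell_g(0)<C_g$, then $\pi_g^*\equiv0$, and each $x_p$ with $p\in P_g$ is non-increasing. This proves (a) for $x$, and (b) is symmetric.

Finally, a price is positive only where the load equals $C_g$. Together with the exponential form of $x$, this is the optimality condition for maximum entropy. ∎

Entropy is strongly concave, so convex programming gives these loads within an error of $1/8$ in polynomial time. Call an exit *busy* if the computed value of $\ell_g(0)$ is at least $C_g-d_gu/4$. For an entrance, use $\ell_g(B-1)$ instead. At a gate that is not busy, the strict inequality in Lemma 4.4 holds.

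At a busy exit, $\ell_g(0)$ exceeds the mean $|P_g|/B$ by at least $d_gu/2$. The function $i\mapsto\sum_{i'\le i}(\ell_g(i')-|P_g|/B)$ is concave and vanishes at $-1$ and $B-1$. Hence

$$\sum_{i'\le i}\ell_g(i')\ \ge\ \frac{(i+1)|P_g|}{B}+\frac{d_gu}{2B}\qquad(0\le i\le B-2). \tag{3}$$

Symmetrically, at a busy entrance,

$$\sum_{j'\le j}\ell_g(j')\ \le\ \frac{(j+1)|P_g|}{B}-\frac{d_gu}{2B}\qquad(0\le j\le B-2). \tag{4}$$

From now on we use only the bounds $\ell_g\le C_g$, inequalities (3) and (4) at busy gates, and the monotonicity of each $x_p$ at the other gates. These form a feasible linear system, and we take $x$ to be a rational solution.

### 4.3 Assigning products to blocks

**Lemma 4.5.** *We can compute blocks $b(p)\in[0,B-1-\kappa(p)]$ such that $(b,b+\kappa)$ is safe and at most $d_g(S-6u)$ products pass each gate $g$ in each block.*

*Proof.* Let $N$ be the least power of two with $N\ge8B^2M$, and put $y_k=(k+\frac12)/N$ for $k\in[0,N-1]$. Let $F_p$ be the distribution function of $x_p$, and let $b_k(p)$ be the least $i$ with $F_p(i)>y_k$. Define the type of $p$ as $(\kappa(p),b_0(p),\dots,b_{N-1}(p))$. There are at most $B^{N+1}$ types.

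Apply Lemma 2.1 to the pair $(0,0)$, and put

$$b(p)=b_{\chi(p)}(p),\qquad n(p)=\lfloor By_{\chi(p)}\rfloor .$$

The pair $(n,n)$ is safe by Lemma 2.1(a). Note that

$$b(p)\le i\iff y_{\chi(p)}<F_p(i),\qquad n(p)\le i\iff y_{\chi(p)}<(i+1)/B. \tag{5}$$

Count the products that pass a gate $g$ in blocks $0,\dots,i$. By (5) and Lemma 2.1(b), this count is $\sum_{i'\le i}\ell_g(i')$ under $(b,b+\kappa)$, and $(i+1)|P_g|/B$ under $(n,n)$, each up to an error of

$$|P_g|/N+NB^{N+1}\ \le\ d_gu/(4B).$$

The inequality holds when $T_0$, and hence $u$, is large. In particular, each block has at most $C_g+d_gu=d_g(S-6u)$ products at $g$.

For safety, it suffices to show that each count under $(b,b+\kappa)$ is at least the count under $(n,n)$ at an exit, and at most that count at an entrance. At busy gates this follows from (3), (4) and the error bound.

At any other exit, each $x_p$ is non-increasing, so $F_p(i)\ge(i+1)/B$ for $i\in[0,B-1]$. Then (5) gives $b(p)\le n(p)$ for every product of the gate. At any other entrance, $F_p(j-\kappa(p))\le(j+1)/B$, which gives $b(p)+\kappa(p)\ge n(p)$. ∎

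### 4.4 From blocks to windows

Let $r(p)=\delta(p)-\kappa(p)S$, so that $0\le r(p)<2S$. Let $\hat r(p)$ be $r(p)$ rounded down to its leading $1+\log_2M$ binary digits. Then $r\le(1+1/M)\hat r$, and $\hat r$ takes at most $M$ values in each range $[2^j,2^{j+1}-1]$. A product is slow exactly when $\hat r(p)\ge K_1$.

Apply Lemma 2.1 to the safe pair $(bS,(b+\kappa)S)$, with types $\hat r$ and $MS$ colors. With the new coloring $\chi$, define

$$I(p)=[\,b(p)S+\chi(p)-\hat r(p),\ b(p)S+\chi(p)\,].$$

Every choice $\varphi$ from these windows satisfies $\varphi\le bS+\chi$ and $\varphi+\delta\ge(b+\kappa)S+\chi$. By Lemma 2.1(a), it respects all warehouse capacities.

**Lemma 4.6.** *If $(*)$ holds, every load of a gate $g$ is at most $(1-1/M)d_g$.*

*Proof.* Fix a round $z$ and a group $G$ of type $\hat r$ at $g$. Each product of $G$ contributes $0$ or $1/(\hat r+1)$ to the load. If $G$ departs in block $i$, a contributing product has $0\le\chi-(z-iS)\le\hat r$. If $G$ arrives in block $j$, it has $0\le z-jS-\chi\le r(p)\le(1+1/M)\hat r$.

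In both cases $\chi$ lies in an interval of at most $(1+1/M)(\hat r+1)$ colors. Such an interval is a disjoint union of at most $2\log_2(\hat r+1)+4$ dyadic intervals. By Lemma 2.1(b), the group contributes at most

$$\Bigl(1+\frac1M\Bigr)\frac{|G|}{MS}+\frac{2\log_2(\hat r+1)+4}{\hat r+1}.$$

Since $0\le\chi<MS$ and $r<2S$, at most $M+2$ blocks contribute. By Lemma 4.5, the first terms sum to at most

$$(1+2/M)(1+1/M)(1-6/M)\,d_g\ \le\ (1-3/M)\,d_g .$$

For slow types, the second terms sum to at most $(M+2)M\sum_{j\ge\log_2K_1}(2j+6)2^{-j}$. This is at most $1/M$ for large $K_1$.

For fast types, they sum to at most $4(M+2)K_1$. A gate with a fast product has $d_g\ge K/K_1$ by $(*)$, so this is at most $d_g/M$ for large $K$. ∎

*Proof of Theorem 4.1(i).* A slow product has $|I(p)|\ge K_1\ge1/\gamma$. Both gates of a fast product have capacity at least $K/K_1\ge1/\gamma$. So Lemma 4.3 gives a choice from the windows that satisfies the carry constraints. After a shift by $2S$, it is a feasible schedule with completion time at most

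$$(B+M+3)S\ \le\ \frac{M}{M-8}\,T+\frac{M+4}{M^2}\,T\ \le\ (1+\varepsilon)T .$$

This proves (i) when $K\ge2T_0$. ∎

*Proof of Theorem 4.1(ii).* Let $\gamma$ be given by Lemma 4.3 for $\beta=\varepsilon$, and take the constant $K$ of (i) to be a power of two with $K\ge1/\gamma$. Multiply all carry capacities by $K$, so that $(*)$ holds.

Give every product the window $[0,H-1]$, where $H=\lceil\rho/((1-\varepsilon)K)\rceil$. The loads are at most $(1-\varepsilon)Kd_g$. By Lemma 4.3, the new instance has $\mathsf{opt}_\infty\le H+\tau_{\max}$. Part (i) gives it a feasible schedule $\varphi$ with completion time $T'\le(1+\varepsilon)(H+\tau_{\max})+K$.

Apply Lemma 2.1 to $(\varphi,\varphi+\delta)$, with one type and $K$ colors. By (b), each color respects the original carry capacities. Shift color $k$ by $kT'$, so that the colors run one after another. By (a), the result is feasible. Its completion time is at most $KT'\le\frac{1+\varepsilon}{1-\varepsilon}\rho+O(K^2\tau_{\max})$. Rescaling $\varepsilon$ finishes the proof. ∎

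## 5 Rounding with No Warehouse Capacity Constraint

It remains to prove Lemma 4.3. We use an abstract setting. Each product has a list of *options*, and each option has a nonnegative weight and uses two *resources*. The weight of a product, of a resource, or of a pair of these objects is the total weight of the options involving it. A *selection* picks one option per product so that no resource is used twice.

**Lemma 5.1.** *For every $\beta>0$ there is $\gamma>0$ such that a selection can be found in polynomial time whenever:*

- *each product has weight at least 1;*
- *each resource has weight at most $1-\beta$;*
- *each product–resource pair has weight at most $\gamma$; and*
- *either (a) each pair of resources has weight at most $\gamma$, or (b) the resources form two sides and each option uses one resource from each side.*

Lemma 4.3 follows from case (b). Take $d_g$ resources for each gate $g$ and round. Spread the weight of $p$ uniformly over all choices of a round in $I(p)$, an exit resource in that round, and an entrance resource $\delta(p)$ rounds later.

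Case (a) is a standard nibble argument in the style of Kahn [9]; see Delcourt and Postle [5] for stronger existence results. We include it because we need an algorithm. Case (b) is needed because identical products make a pair of resources heavy. We reduce it to (a) by a local version of dependent rounding [6]. We use four known tools.

- **Beck–Fiala rounding** [4]. If every coordinate of a vector lies in at most $t$ given sets, the coordinates can be rounded up or down in polynomial time so that each set sum changes by at most $t$. We apply it with $t=6$ to the products, the resources and the pairs.
- **The local lemma** [12]. Let each bad event have probability at most $q$, depend on boundedly many independent variables of bounded range, and share variables with fewer than $D$ other events. If $D$ is bounded and $eqD\le0.99$, an outcome avoiding all bad events can be found in deterministic polynomial time.
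- **McDiarmid's inequality** [10]. If independent trial $i$ affects $X$ by at most $c_i$, then $\Pr[X\le\mathbb EX-t]\le\exp(-2t^2/\sum_ic_i^2)$.
- **Talagrand's inequality** [11]. Let $X=O(k)$ be a count that each independent trial affects by $O(1)$. If $X\ge s$ can always be certified by $O(s)$ trials, then $\Pr[|X-\mathbb EX|>k^{2/3}]\le\exp(-\Omega(k^{1/3}))$ for large $k$.

In both cases we may assume $\beta\le1/2$. We take $\gamma=1/Q$ for a sufficiently large constant $Q$.

### 5.1 Case (a)

Multiply the weights by $Q$, round them, and regard the results as multiplicities. After discarding surplus options, each product has exactly $k=Q-6$ options. Each resource lies in at most $\lambda k$ options, where $\lambda=1-\beta/2$. Each pair lies in at most 7.

While $\lambda>1/12$, perform the following step with $\theta=\beta/20$. Each product becomes active with probability $\theta$, and then proposes a uniformly random option. If its proposal is disjoint from all others, the product keeps it and leaves. Delete all proposed resources. Delete further resources by independent coins, so that each resource is deleted with probability exactly $\theta\lambda$.

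Let $X_p$ count the options of $p$ that lose a resource. Then $\mathbb EX_p\le2\theta\lambda k$. For a resource $a$, let $U_a$ count the options at $a$ whose product is active or whose other resource is deleted. Let $V_a$ count those whose product makes a proposal that meets another proposal. At most $\deg(a)-U_a+V_a$ options remain at $a$.

An option is counted in $U_a$ with probability at least $\theta+\theta\lambda-\theta(\theta\lambda+7/k)$, and in $V_a$ with probability at most $2\theta^2\lambda$. One trial changes the status of at most four resources and five products, so it affects each count by $O(1)$. Each counted option is certified by at most two trials. Each count shares trials with $k^{O(1)}$ others.

By Talagrand's inequality and the local lemma, we can therefore keep all counts within $k^{2/3}$ of their means. Each remaining product then retains $k'=\lceil(1-2\theta\lambda-\theta^2)k\rceil$ options, and we discard any others. Each resource retains at most

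$$\lambda k(1-\theta-\theta\lambda+4\theta^2)\ \le\ \lambda(1-5\theta^2)k'$$

options, where we used $1-\lambda\ge10\theta$. Thus $\lambda\le1/12$ after $O_\beta(1)$ steps, and $k$ stays large if $Q$ is large.

Now let each remaining product pick an option at random. Two given intersecting options of different products are both picked with probability $1/k^2$. This event shares variables with fewer than $4\lambda k^2\le k^2/3$ others. The local lemma gives a selection. ∎

### 5.2 Case (b)

Put $\alpha=\beta/3$. Multiply the weights by $(1+\beta/2)Q$, round them, and give each resulting copy weight $1/Q$. After discarding surplus options, each product has weight between $1+\alpha$ and 2. Each resource has weight at most $1-\alpha$. Each product–resource pair lies in at most 8 options.

We choose $\eta>0$ small in terms of $\alpha$, then integers $k$ and $L$, and finally $Q$. Call a pair $ab$ of resources *heavy* if its weight $w(ab)$ is at least $\eta$, and *light* otherwise. The heavy pairs form a bipartite graph of maximum degree at most $1/\eta$.

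Choose $k$ with $2^{-k}\le\alpha\eta/2$. For a heavy pair $e$, let $y_e$ be $w(e)$ rounded up to a multiple of $2^{-k}$. Attach to each resource $a$ a pendant edge with value

$$y_a=1-\sum_{e\ni a\text{ heavy}}y_e\ \ge\ \frac\alpha2+\sum_{b:\,ab\text{ light}}w(ab). \tag{6}$$

**A random matching.** We round these values in levels $h=2^{-k},\dots,2^{-1}$. At the start of a level, all values are multiples of $h$. Call an edge *odd* if its value is an odd multiple. At each resource, pair up the odd edges in a fixed order, leaving at most one unpaired. This partitions the odd edges into trails, and the closed trails have even length.

Mark each edge independently with probability $1/L$. Removing the marked edges cuts the trails into pieces. Along each piece with at most $L^2$ edges, add $+h$ and $-h$ alternately. The sign is chosen by a fair coin attached to the least-numbered edge of the piece. Every other odd edge is *forced down* by $h$.

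The sum at each resource stays at most 1. Indeed, two paired edges never gain in total, and an unpaired edge occurs only if the sum is at most $1-h$. So we end with the indicator vector $Y$ of a matching.

In one level, an edge is forced down with probability at most $1/L+2(1-1/L)^{L^2/2}\le2/L$. Condition on the earlier levels and the marks. An edge that is not forced down has expected change zero. Two pendant edges change independently unless they are the two ends of one piece. If that piece is alternated, they move together when their resources lie on opposite sides, and in opposite directions otherwise.

Choose $L$ with $4k/L\le\eta^2$. Summing over the levels, for every edge $e$ and all distinct resources $a,b$,

$$\begin{aligned}
y_e-\eta^2&\le\mathbb EY_e\le y_e,\\
\mathbb E[Y_aY_b]&\ge y_ay_b-\eta^2&&\text{if } a,b \text{ are on opposite sides},\\
\mathbb E[Y_aY_b]&\le y_ay_b&&\text{if } a,b \text{ are on the same side}.
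\end{aligned} \tag{7}$$

Regard all marks and coins of one edge as a single trial. Each level looks only to distance $L^2+1$. Hence there is a constant $f$, independent of $Q$, such that each indicator depends on at most $f$ trials and each trial affects at most $f$ indicators.

**New weights.** Let $\Lambda_a=\sum_{b:\,ab\text{ light}}w(ab)Y_b/y_b$. Give an option on a heavy pair $e$, or on a light pair $ab$, the respective new weight

$$\frac{Y_e}{Qy_e}\qquad\text{or}\qquad\frac{Y_aY_b}{Q\max\{y_a,\Lambda_a\}\max\{y_b,\Lambda_b\}} .$$

Since $Y$ is a matching, every resource has new weight at most 1.

The coefficients of $\Lambda_a$ are at most $2\eta/\alpha$ and sum to at most $2/\alpha$. By (7), two of its indicators have covariance at most $2\eta^2$, so $\operatorname{Var}\Lambda_a\le12\eta/\alpha^2$. By (6), $\mathbb E\Lambda_a\le y_a-\alpha/2$. Chebyshev's inequality gives $\Pr[\Lambda_a>y_a]\le48\eta/\alpha^4$.

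Together with (7), this shows that every option has expected new weight at least $(1-400\eta/\alpha^6)/Q$. For small $\eta$, the new weight $W_p$ of each product therefore has mean at least $1+3\alpha/4$.

We next bound the effect of one indicator on $W_p$, with constants independent of $Q$. An indicator occurs directly in at most 8 options of $p$, each of weight $O(1/Q)$. Through $\Lambda_a$, the indicator $Y_b$ also changes each option at $a$ by $O(w(ab)/Q)$. Recall that $\sum_aw(ab)\le1$ and $\sum_bw(ab)\le1$, and that $p$ has at most $2Q$ options, at most 8 at each resource. So each indicator affects $W_p$ by $O(1/Q)$, and these effects sum to $O(1)$.

The squared effects of the trials thus sum to $O(f^2/Q)$. McDiarmid's inequality gives

$$\Pr[W_p<1+\alpha/2]\ \le\ \exp(-\Omega(Q/f^2)).$$

Each such event shares trials with $O(f^2Q^4)$ others. For large $Q$, the local lemma gives an outcome with $W_p\ge1+\alpha/2$ for all $p$.

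Discard the options of weight zero. If a heavy pair $ab$ is in the matching, then all remaining options at $a$ or $b$ use both. In each of them, replace $b$ by a new private resource. This does not change which options conflict.

Every pair now has weight at most $4\eta/\alpha^2+O(1/Q)$. Divide all weights by $1+\alpha/2$. For small $\eta$ and large $Q$, case (a) applies with $\alpha/3$ in place of $\beta$. This proves Lemma 5.1 and completes the proof of Theorem 4.1. ∎

## References

1. A. A. Ageev and A. E. Baburin. Approximation algorithms for UET scheduling problems with exact delays. *Oper. Res. Lett.* 35, 2007.
2. N. Alon and V. Asodi. Edge colouring with delays. *Combin. Probab. Comput.* 16, 2007.
3. S. Baum and L. E. Trotter. Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research*, Springer, 1978.
4. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.
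5. M. Delcourt and L. Postle. Finding an almost perfect matching in a hypergraph avoiding forbidden submatchings. arXiv:2204.08981.
6. R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM* 53, 2006.
7. J. Hall, J. Hartline, A. R. Karlin, J. Saia and J. Wilkes. On algorithms for efficient data migration. *SODA*, 2001.
8. T. Ishii, J. Kawahara, K. Makino and H. Ono. Reallocation problems with minimum completion time. arXiv:2111.02579.
9. J. Kahn.���Asymptotically good list-colorings. *J. Combin. Theory Ser. A* 73, 1996.
10. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.
11. M. Molloy and B. Reed. *Graph Colouring and the Probabilistic Method*. Springer, 2002.
12. R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM* 57, 2010.
13. W. Yu, H. Hoogeveen and J. K. Lenstra. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. *J. Scheduling* 7, 2004.
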